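\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hz}{\widehat{z}}
\newcommand{\Ind}{\mathbf{1}}

\title{A Short Proof of the Pareto Frontier for Multi-Player\\
Multi-Armed Bandits with no Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the stochastic multi-player bandit problem, $m$ cooperating players choose among $K>m$ arms, and players who choose the same arm earn nothing. For players who have no means of communicating, Liu and Sellke determined the Pareto optimal ways in which the regret can depend on the gap below the $m$-th best arm. We give short, self-contained proofs of both their lower bound and their upper bound.

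Our algorithm is a phased accept/reject scheme whose only randomness is one shared uniform variable. It avoids collisions because no player can get more than one elimination step ahead of another. It needs no partition of the space of estimates, and it improves the factor $mK^6\log^2(KT)$ in the regret to $m^2K^2\log(KT)$. The lower bound follows from the pigeonhole principle on a single cycle of instances, for all $K>m\geq2$ at once.
\end{abstract}

\tableofcontents

\section{Introduction}

There are $m$ players, $K>m$ arms and $T\geq 2$ rounds. An instance is an unknown vector of means $\bp=(p_1,\dots,p_K)\in[0,1]^K$, whose sorted entries we write as $p_{(1)}\geq\dots\geq p_{(K)}$. In each round every player $X\in[m]$ pulls an arm and observes a Bernoulli variable with the mean of that arm. These samples are drawn independently across players and rounds. A player earns the value she observed if she is alone on her arm. Otherwise there is a \emph{collision} and she earns $0$. The players may agree on an algorithm beforehand and may use shared randomness, independent of the instance. During the game each of them sees only her own samples.

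Let $C_t$ be the set of arms pulled by exactly one player in round $t$. The loss in that round, and the regret of an algorithm $\cA$, are
\[
    L_t=\sum_{i=1}^m p_{(i)}-\sum_{i\in C_t}p_i\in[0,m],
    \qquad\qquad
    R_T(\cA;\bp)=\E\sum_{t=1}^T L_t .
\]
Thus $R_T$ is the expected shortfall in total reward compared with always playing the $m$ best arms.

\subsection{Collisions and Communication}

How well the players can coordinate depends on what a collision reveals. Three models are common.
\begin{enumerate}
    \item Collisions are \textbf{announced} to the players involved, as in \cite{RSS16}.
    \item Collisions are not announced, but they \textbf{lower the observed reward}, as in \cite{LM21}.
    \item Collisions are \textbf{undetectable}. This is the model defined above.
\end{enumerate}
In the first two models, players can send messages by colliding on purpose \cite{BP19}. This leads to regret inversely proportional to the gap \cite{HCT22,PBJ23}, and recently to $\widetilde O(\sqrt T)$ regret for adversarial rewards \cite{Gan26}. The third model offers no such channel. Nevertheless $\widetilde O(\sqrt T)$ regret is attainable there, with high probability without a single collision. This was shown in \cite{BB20} for two players and three arms, and in \cite{BBS21} in general. Liu and Sellke \cite{LS22} then found all the Pareto optimal gap-dependent guarantees.

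To our knowledge theirs is the only proof of this result, and both halves of it are involved. The algorithm extends the padded partition of $[0,1]^K$ from \cite{BBS21}, whose cells are indexed by a tree of doubly ordered set partitions. Its analysis must follow estimates of differing accuracies through a partition that changes with time. The lower bound reduces to two players and to strategies based on empirical means, analyzes labelings of circles case by case, counts pairs of lattice points, and applies a local limit theorem. This raises a question:
\[
    \textit{How much of this structure does the Pareto frontier really require?}
\]

\subsection{Main Result}

We prove the characterization without any of these constructions. Write
\[
    \Delta(\bp)=p_{(m)}-p_{(m+1)},
    \qquad\qquad
    R_{T,\Delta}(\cA)=\sup_{\bp:\,\Delta(\bp)\geq\Delta}R_T(\cA;\bp).
\]
All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

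\begin{theorem}\label{thm:lower}
Let $K>m\geq2$. For every algorithm $\cA$ there is a sequence $1=\Delta_0>\Delta_1>\dots>\Delta_J=T^{-1/2}$ such that, for all $0\leq j<J$,
\[
    R_{T,\Delta}(\cA)\geq\Omega\left(\frac{1}{\Delta_j\Delta_{j+1}\log T}\right),
    \qquad \Delta\in(\Delta_{j+1},\Delta_j].
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $K>m\geq1$. For every sequence $1=\Delta_0>\Delta_1>\dots>\Delta_J=T^{-1/2}$ there is an algorithm $\cA$ such that, for all $0\leq j<J$,
\[
    R_{T,\Delta}(\cA)\leq O\left(\frac{m^2K^2\log(KT)}{\Delta_j\Delta_{j+1}}\right),
    \qquad \Delta\in(\Delta_{j+1},\Delta_j].
\]
On every instance, the probability that a collision ever occurs is at most $1/T$.
\end{theorem}

These are Theorems 1 and 2 of \cite{LS22}, except that the numerator of the upper bound there is $mK^6\log^2(KT)$. The only outside results we use are the inequalities of Hoeffding and Pinsker and elementary properties of relative entropy. We do reuse several earlier ideas, and we credit them at the start of Section~\ref{sec:lower} and in Section~\ref{sec:overview}.

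\begin{remark}\label{rem:adversary}
The two extensions given in \cite{LS22} also carry over. Theorem~\ref{thm:lower} holds when each player observes her own sample of every arm in every round. Theorem~\ref{thm:upper} holds when an adaptive adversary chooses the feedback of colliding players.
\end{remark}

\subsection{Consequences}

The corollaries drawn in \cite{LS22} depend only on the theorems above, so we do not repeat them. The simplest case of our algorithm also gives a short proof of the main theorem of \cite{BBS21}, where the regret bound is $O(mK^{11/2}\sqrt{T\log T})$.

\begin{corollary}\label{cor:minimax}
There is an algorithm which, on every instance, has regret $O\big((mK)^{3/2}\sqrt{T\log(KT)}\big)$ and has no collisions with probability at least $1-1/T$.
\end{corollary}

\section{Lower Bound}\label{sec:lower}

Fix $K>m\geq2$ and an algorithm $\cA$. The obstruction to coordinating around a loop was found in \cite{BB20}. The plan of locating a costly gap scale by averaging, and then iterating, is that of \cite{LS22}. Our shortcut is to work with the \emph{laws of the actions} on a cycle of instances, instead of with the map from observations to actions. One step of the iteration is as follows.

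\begin{lemma}\label{lem:step}
For every $x\in[T^{-1/2},1)$ there is $y\in[\min(2x,1),1]$ with
\[
    R_{T,y}(\cA)\geq\Omega\left(\frac{1}{xy\log T}\right).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Start from $x=T^{-1/2}$ and repeatedly replace $x$ by the $y$ of Lemma~\ref{lem:step}. We reach $1$ in finitely many steps. Label the values in reverse order as $\Delta_0>\dots>\Delta_J$. The lemma gives the required bound on $R_{T,\Delta_j}(\cA)$, and $R_{T,\Delta}(\cA)\geq R_{T,\Delta_j}(\cA)$ whenever $\Delta\leq\Delta_j$.
\end{proof}

\subsection{Full Information and Ownership}

From now until the end of this section, we let every player see her own independent sample of all $K$ arms after each round. This only enlarges the class of algorithms. Fix a round $t$, and fix all the random seeds of $\cA$, both shared and private. Each player's action in round $t$ is then a function of her own samples. Hence under any instance the $m$ actions are \emph{independent}.

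\begin{definition}
Player $X$ \emph{owns} arm $a$ at $\bp$ if, under $\bp$, the probability that she is the one and only player to pull $a$ in round $t$ exceeds $2/3$.
\end{definition}

At a given instance, an arm has at most one owner and a player owns at most one arm.

\begin{lemma}\label{lem:owner}
If $\Pr[a\in C_t]>5/6$ under $\bp$, then $a$ has an owner at $\bp$.
\end{lemma}

\begin{proof}
For $S\subseteq[m]$, let $e_S$ be the probability that the set of players pulling $a$ is exactly $S$. Put $\sigma=\sum_X e_{\{X\}}=\Pr[a\in C_t]$. Independence gives $e_{\{X\}}e_{\{Y\}}=e_\emptyset\, e_{\{X,Y\}}$ for $X\neq Y$. Since $e_\emptyset+\sum_{X<Y}e_{\{X,Y\}}\leq1-\sigma$, we get
\[
    \max_X e_{\{X\}}
    \;\geq\;\sum_X e_{\{X\}}^2
    \;=\;\sigma^2-2e_\emptyset\sum_{X<Y}e_{\{X,Y\}}
    \;\geq\;\sigma^2-(1-\sigma)^2
    \;=\;2\sigma-1\;>\;\frac23 .\qedhere
\]
\end{proof}

\subsection{A Cycle of Instances}

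Let $N$ be an odd positive integer. In all of our instances, the arms $i$ with $4\leq i\leq m+1$ have mean $3/4$ and the arms $i>m+1$ have mean $0$. For $a\in\{1,2,3\}$, let $\cS_a$ be the path of instances in which $p_a=3/4$ and the two other arms of $\{1,2,3\}$ have means
\[
    \frac12+\frac{\ell}{4N}\quad\text{and}\quad\frac12-\frac{\ell}{4N},
    \qquad\qquad \ell=-N,\,-N+2,\,\dots,\,N.
\]
Such an instance has gap $|\ell|/(2N)$, and $\ell\neq0$ because $N$ is odd. The three paths are the sides of a triangle $\cS=\cS_1\cup\cS_2\cup\cS_3$, shown in Figure~\ref{fig:triangle}. For $4\leq a\leq m+1$ we put $\cS_a=\cS$. Then arm $a$ has mean $3/4$ throughout $\cS_a$ for every $a\in[m+1]$. Each $\cS_a$ is connected, and any two of them intersect.

\begin{figure}[ht]
\centering
\begin{tikzpicture}
\draw (0,0)--(4,0)--(2,3)--cycle;
\foreach \s in {0,1,2,3,4}{
  \fill (0.8*\s,0) circle (1.6pt);
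  \fill (4-0.4*\s,0.6*\s) circle (1.6pt);
  \fill (2-0.4*\s,3-0.6*\s) circle (1.6pt);
}
\node[left] at (0,0) {$(\frac14,\frac34,\frac34)$};
\node[right] at (4,0) {$(\frac34,\frac14,\frac34)$};
\node[above] at (2,3) {$(\frac34,\frac34,\frac14)$};
\node[right] at (3.1,1.6) {$\cS_1$};
\node[left] at (0.9,1.6) {$\cS_2$};
\node[below] at (2,-0.1) {$\cS_3$};
\end{tikzpicture}
\caption{The values of $(p_1,p_2,p_3)$ on the cycle $\cS$, for $N=5$.}
\label{fig:triangle}
\end{figure}

\begin{lemma}\label{lem:cycle}
If $t-1\leq N^2/12$, then for every value of the seeds there is $\bp\in\cS$ under which $\E[L_t]\geq1/24$.
\end{lemma}

\begin{proof}
Suppose not. Let $a\in[m+1]$ and $\bp\in\cS_a$. If $a\notin C_t$, then $L_t\geq p_a-p_{(m+1)}\geq1/4$. Hence $\Pr[a\notin C_t]<1/6$, and $a$ has an owner at $\bp$ by Lemma~\ref{lem:owner}.

Let $\bp'$ be a neighbor of $\bp$ in $\cS_a$. The two instances differ in two coordinates, which lie in $[1/4,3/4]$ and change by $1/(2N)$. Recall that relative entropy is additive over independent samples and that
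\[
    \mathrm{KL}\big(\mathrm{Ber}(u)\,\|\,\mathrm{Ber}(v)\big)\leq\frac{(u-v)^2}{v(1-v)}.
\]
So the two laws of \emph{one} player's samples before round $t$ have relative entropy at most $2(t-1)\cdot\frac{4}{3N^2}\leq\frac29$. By Pinsker's inequality $\mathrm{TV}\leq\sqrt{\mathrm{KL}/2}$, their total variation distance is at most $1/3$. The owner of $a$ at $\bp$ therefore pulls $a$ with probability more than $1/3$ under $\bp'$, so nobody else can own $a$ at $\bp'$.

It follows that a single player $X_a$ owns $a$ throughout $\cS_a$. For $a\neq b$, considering an instance in $\cS_a\cap\cS_b$ shows that $X_a\neq X_b$. We have found $m+1$ distinct players, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
If $x>1/4$, take $y=1$. Let $\bp$ be the indicator vector of a uniformly random set of $m$ arms, so that $\Delta(\bp)=1$. The first actions do not depend on $\bp$, hence $\E[L_1]\geq m-m^2/K\geq1/2$. Thus $R_{T,1}(\cA)\geq1/2$, which suffices.

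If $x\leq1/4$, let $N$ be the largest odd integer not exceeding $1/(4x)$. Then $N\geq1/(12x)$ and $4N\leq\sqrt T$. Sum Lemma~\ref{lem:cycle} over the first $\lceil N^2/12\rceil\leq T$ rounds and average over the seeds. Losses are nonnegative, and each gap $y_\ell=\ell/(2N)$ occurs at most six times in $\cS$, so
\[
    \frac{N^2}{288}
    \;\leq\;\sum_{\bp\in\cS}R_T(\cA;\bp)
    \;\leq\;6\sum_{\ell=1}^N R_{T,y_\ell}(\cA)
    \;\leq\;12N\left(\sum_{\ell=1}^N\frac1\ell\right)\max_{\ell\in[N]}\,y_\ell\, R_{T,y_\ell}(\cA).
\]
The harmonic sum is at most $\log(4N)\leq\log T$. Hence the maximizing $y=y_\ell$ satisfies $yR_{T,y}(\cA)\geq\Omega(1/(x\log T))$. Finally, $2x\leq 1/(2N)\leq y\leq1/2$.
\end{proof}

\section{Overview of the Algorithm}\label{sec:overview}

We turn to Theorem~\ref{thm:upper}. Place a window around the midpoint of $p_{(m)}$ and $p_{(m+1)}$. Accept the arms above the window, reject those below it, and call the rest undecided. Shrinking the window repeatedly by a factor $4$ gives a \emph{ladder} of levels, and playing at level $k$ loses at most $m4^{-k}$ per round. The ladder is defined by the true means, so all players climb the same one. Time is divided into phases, and the estimation error halves from each phase to the next. After a phase, a player moves up one level if all her undecided arms are clearly away from the edges of the next window. Three observations make this work.
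\begin{enumerate}
    \item If one player passes this test, then every player can pass it one phase later. Nobody moves up more than one level per phase, so the players always occupy at most \textbf{two adjacent levels}. Adjacent levels are easy to schedule without collisions.
    \item The window sizes are random. The chance that an arm is near the edge of a window is inversely proportional to the window's width, while the cost of waiting there is proportional to that width. These two factors \textbf{cancel}.
    \item When the error reaches the order of $\Delta_j$, the players \textbf{restart} on a new ladder whose first window has width of order $\Delta_j$. If the gap is at least $\Delta_j$, that window is empty, and they go straight to the best arms. Otherwise the narrower windows make waiting more likely by a factor $1/\Delta_j$. This is the trade-off in Theorem~\ref{thm:upper}.
\end{enumerate}

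Several of the ingredients have appeared before. Successive accepts and rejects were used to identify the top $m$ arms in \cite{BWV13}. Random decision boundaries were brought to our problem in \cite{BB20}, and randomizing them at scale $\Delta_j$ in the $j$-th period is an idea of \cite{LS22}. Phased elimination with shared random thresholds is used for replicable bandits in \cite{EKK23}, together with the fact that each arm is close to only a few thresholds. Our rule for seating players at adjacent levels is the coloring rule of \cite{BBS21}. Finally, \cite{PBJ23} observed that a test with a wide margin estimates a gap up to a constant factor, and that all players pass it at one of two consecutive geometrically spaced times. They use this to time a communication protocol. The point here is that on a common ladder, climbed one level per phase, this approximate synchrony is already enough. It removes the need both for communication and for the tree and padding layers of \cite{BBS21,LS22}.

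\section{Ingredients of the Algorithm}

\subsection{The Ladder}

Fix an instance $\bp$ and rank its arms, breaking ties arbitrarily. The \emph{score} of arm $i$ is
\[
    z_i=2p_i-p_{(m)}-p_{(m+1)}.
\]
The top $m$ arms have $z_i\geq\Delta(\bp)$ and the others have $z_i\leq-\Delta(\bp)$, with equality at ranks $m$ and $m+1$. In particular $\min_i|z_i|=\Delta(\bp)$. Let $U$ be uniform on $[1/2,1)$ and known to all players.

\begin{definition}
The \emph{ladder of scale} $\delta\in(0,1]$ has thresholds $\theta_k=4^{-k}\delta U$ for $k\geq1$. Its levels are $(A_0,B_0)=(\emptyset,[K])$ and
\[
    A_k=\{i: z_i>\theta_k\},\qquad B_k=\{i:|z_i|\leq\theta_k\},\qquad k\geq1.
\]
The \emph{margin} of level $k\geq1$ is $\mu_k=\min_{i\in B_{k-1}}\big||z_i|-\theta_k\big|$, where $\min\emptyset=\infty$.
\end{definition}

We think of $A_k$ as the accepted arms and $B_k$ as the undecided ones. As $k$ grows, $A_k$ grows while $B_k$ and $A_k\cup B_k$ shrink. The set of top $m$ arms always contains $A_k$ and is contained in $A_k\cup B_k$.

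\begin{lemma}\label{lem:ladder}
Every ladder has the following properties.
\begin{enumerate}[label=(\alph*)]
    \item If $B_k\neq\emptyset$ and $h=m-|A_k|$, then $1\leq h<|B_k|$, and the $h$-th and $(h+1)$-st largest means in $B_k$ are $p_{(m)}$ and $p_{(m+1)}$.
    \item If $A_k\subseteq C\subseteq A_k\cup B_k$ and $|C|=m$, then $\sum_{i\in C}p_i\geq\sum_{i=1}^m p_{(i)}-m4^{-k}$.
    \item For every $\eta>0$ we have $\sum_{k\geq1}4^{-k}\Pr[\mu_k\leq\eta]\leq4K\eta/\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The arms of ranks $m$ and $m+1$ minimize $|z_i|$, so both lie in $B_k$. Exactly $h$ of the top $m$ arms lie in $B_k$.

(b) The set $C$ arises from the top $m$ arms by at most $m$ exchanges inside $B_k$. Two means in $B_k$ differ by at most $\theta_k\leq4^{-k}$ if $k\geq1$, and by at most $1$ if $k=0$.

(c) Let $W=\bigcup_i\big[|z_i|-\eta,|z_i|+\eta\big]$, a deterministic set of Lebesgue measure $|W|\leq2K\eta$. If $\mu_k\leq\eta$ then $\theta_k\in W$. Now $\theta_k$ is uniform on $I_k=[4^{-k}\delta/2,\,4^{-k}\delta)$, and these intervals are disjoint. Hence
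\[
    \sum_{k\geq1}4^{-k}\Pr[\theta_k\in W]=\frac2\delta\sum_{k\geq1}|I_k\cap W|\leq\frac{4K\eta}{\delta}.\qedhere
\]
\end{proof}

\subsection{Seating the Players}

For $a\in[K]$, let $G_k^a$ consist of $A_k$ and the first $m-|A_k|$ elements of $B_k$ in the order $a,a+1,\dots,K,1,\dots,a-1$. We arrange these $m$ arms in a list $F_k^a$. The list $F_0^a$ is increasing. To get $F_{k+1}^a$ from $F_k^a$, leave every entry that belongs to $G_{k+1}^a$ in its place, and fill the other positions with the rest of $G_{k+1}^a$ in increasing order. Note that $F_k^a$ can be computed from levels $0,\dots,k$.

\begin{definition}
A \emph{block} consists of $mK$ rounds, indexed by the pairs $(a,b)\in[K]\times[m]$ in a fixed order. In round $(a,b)$, a player $X$ \emph{at level} $k$ pulls the arm in position $X+b\pmod m$ of $F_k^a$.
\end{definition}

\begin{lemma}\label{lem:seating}
The following hold in each block.
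\begin{enumerate}[label=(\alph*)]
    \item A player at level $k$ pulls every arm of $B_k$ at least once.
    \item If every player is at level $k$ or $k+1$, then there are no collisions and $L_t\leq m4^{-k}$ in every round. If in addition $B_k=\emptyset$, then $L_t=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $a\in B_k$, then $|A_k|<m$ by Lemma~\ref{lem:ladder}(a), so $a$ appears in $F_k^a$. As $b$ varies, the player visits every position of this list.

(b) In any round the players occupy all $m$ positions, one each. An arm appearing in both $F_k^a$ and $F_{k+1}^a$ has the same position in both. So there are no collisions, and every arm of $A_k$ is pulled. Both lists lie in $A_k\cup B_k$, so Lemma~\ref{lem:ladder}(b) applies to $C_t$. If $B_k=\emptyset$, then $C_t=A_k$ is the set of top $m$ arms.
\end{proof}

\section{The Algorithm and Its Analysis}

The game is divided into phases $r=0,1,2,\dots$ and is cut off after round $T$. Phase $r$ consists of $n_r$ blocks, where
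\[
    \eps_r=\frac{2^{-r}}{16},\qquad\qquad n_r=\left\lceil 8\eps_r^{-2}\log(2mKT^2)\right\rceil .
\]
It therefore lasts $O(4^r mK\log(KT))$ rounds. The algorithm has one parameter, a set $\cR$ of \emph{restart phases} with $0\in\cR$. An \emph{epoch} consists of a restart phase $s$ and all later phases before the next restart. Within this epoch, $\theta_k,A_k,B_k$ and $\mu_k$ refer to the ladder of scale $\delta=2^{-s}$.

Each player stores a level $k$, sets $A$ and $B$, and estimated scores $\hz_1,\dots,\hz_K$, which are initially $0$. To \emph{advance} means to perform, in this order, the updates
\[
    k\leftarrow k+1,\qquad
    A\leftarrow A\cup\{i\in B:\hz_i>\theta_k\},\qquad
    B\leftarrow\{i\in B:|\hz_i|\leq\theta_k\}.
\]

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm 1.} In phase $r$, each player does the following.
\begin{enumerate}
    \item \textbf{Restart} (only if $r\in\cR$). Set $\delta\leftarrow2^{-r}$ and $(k,A,B)\leftarrow(0,\emptyset,[K])$, keeping the estimates $\hz_i$. If $|\hz_i|\geq3\delta/4$ for all $i\in[K]$, advance.
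    \item \textbf{Play} $n_r$ blocks at level $k$, computing the lists from her successive pairs $(A,B)$ in this epoch.
    \item \textbf{Estimate} (only if $B\neq\emptyset$). For $i\in B$, let $q_i$ be the average of her first $n_r$ samples of arm $i$ in this phase. With $h=m-|A|$, let $u$ and $v$ be the $h$-th and $(h+1)$-st largest of these averages. Set $\hz_i\leftarrow2q_i-u-v$ for $i\in B$.
    \item \textbf{Test.} If $\big||\hz_i|-\theta_{k+1}\big|>3\eps_r$ for all $i\in B$, advance.
\end{enumerate}
\end{minipage}}
\end{center}

The test passes vacuously when $B=\emptyset$. If an instruction is ever undefined, the player acts arbitrarily from then on. Lemma~\ref{lem:correct} shows that this does not happen when the samples are accurate.

\subsection{Accuracy of the Estimates}

For each player $X$, arm $i$ and phase $r<T$, draw in advance the sequence of samples that $X$ will see on her successive pulls of $i$ in phase $r$. Let $\mathcal E$ be the event that, in each of these $mKT$ sequences, the average of the first $n_r$ samples is within $\eps_r/4$ of $p_i$. Hoeffding's inequality says that an average of $n$ independent $[0,1]$-valued variables is more than $\eta$ from its mean with probability at most $2e^{-2n\eta^2}$. A union bound gives
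\begin{equation}\label{eq:good}
    \Pr[\mathcal E]\geq1-1/T.
\end{equation}

\begin{lemma}\label{lem:correct}
On $\mathcal E$, the following hold for every player.
\begin{enumerate}[label=(\alph*)]
    \item After every step, $(A,B)=(A_k,B_k)$, and $|\hz_i-z_i|\leq|\hz_i|/3$ for all $i\notin B$.
    \item After Step 3 of phase $r$, we have $|\hz_i-z_i|\leq\eps_r$ for all $i\in B$.
    \item In Step 1 she advances only if $\Delta(\bp)\geq\delta/2$. She does advance if $\Delta(\bp)\geq\delta$ and $r\geq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction along the player's steps. In Step 1 of phase $0$ she does not advance, so the claims hold at the start. Step 2 changes none of her variables.

\emph{Step 3.} By (a) and Lemma~\ref{lem:seating}(a), she has $n_r$ samples of each $i\in B$, so $|q_i-p_i|\leq\eps_r/4$. The same bound then holds for the order statistics. By Lemma~\ref{lem:ladder}(a), $u$ and $v$ are within $\eps_r/4$ of $p_{(m)}$ and $p_{(m+1)}$. This proves (b).

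\emph{Step 4.} If she advances, then each $\hz_i$ with $i\in B$ is more than $3\eps_r$ away from both $\theta_{k+1}$ and $-\theta_{k+1}$. By (b), she classifies every arm correctly. An arm that leaves $B$ has $|\hz_i|>3\eps_r\geq3|\hz_i-z_i|$. Thus (a) is preserved.

\emph{Step 1, for $r\geq1$.} Since $\eps_{r-1}\leq\delta/4$, parts (a) and (b) for the previous phase give
\[
    |\hz_i-z_i|\leq\max\big(\delta/4,\;|\hz_i|/3\big)\qquad\text{for all }i\in[K].
\]
If she advances, the maximum equals $|\hz_i|/3$ for every $i$. Then each $z_i$ has the sign of $\hz_i$, and $|z_i|\geq\delta/2>\theta_1$. So $\Delta(\bp)\geq\delta/2$, and (a) holds with $k=1$ and $B=B_1=\emptyset$. If she does not advance, then (a) is trivial and some $i$ has $|\hz_i|<3\delta/4$. For this $i$ the maximum equals $\delta/4$, so $\Delta(\bp)\leq|z_i|<\delta$. This proves (c).
\end{proof}

\subsection{Key Property: Adjacent Levels}

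\begin{lemma}\label{lem:adjacent}
On $\mathcal E$, the following hold in every phase $r$.
\begin{enumerate}[label=(\alph*)]
    \item If $\mu_k>4\eps_r$, then every player at level $k-1$ advances in Step 4.
    \item If some player plays the phase at level $k\geq1$, then $\mu_k>4\eps_r$.
    \item The levels at which any two players play the phase differ by at most one.
\end{enumerate}
In particular, there are no collisions on $\mathcal E$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:correct}, the quantity $\min_{i\in B}\big||\hz_i|-\theta_k\big|$ tested in phase $r$ by a player at level $k-1$ lies between $\mu_k-\eps_r$ and $\mu_k+\eps_r$. This gives (a). It also shows that she passes the test only if $\mu_k>2\eps_r$.

For (b), consider how the player reached level $k$ in the current epoch. If she passed the test in a phase $r'<r$, then $\mu_k>2\eps_{r'}\geq4\eps_r$. Otherwise $k=1$ and she advanced in Step 1. Then Lemma~\ref{lem:correct}(c) gives $\mu_1\geq\delta/2-\theta_1>\delta/4\geq4\eps_r$.

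We prove (c) by induction within an epoch. Its first phase is played at levels in $\{0,1\}$, and between consecutive phases each player advances at most once. So if all players share a level in phase $r$, then (c) holds in phase $r+1$. If instead both $k-1$ and $k$ are occupied, then (b) and (a) show that everyone at level $k-1$ advances. The next levels then lie in $\{k,k+1\}$.

The final claim follows from (c), Lemma~\ref{lem:correct}(a) and Lemma~\ref{lem:seating}(b).
\end{proof}

\subsection{Regret Analysis}

\begin{lemma}\label{lem:loss}
Let round $t$ lie in phase $r$, in the epoch that begins with phase $s$. Then
\[
    \E[\Ind_{\mathcal E}L_t]\leq16mK\,2^{s-r}.
\]
If $s\geq1$ and $\Delta(\bp)\geq2^{-s}$, then $L_t=0$ on $\mathcal E$.
\end{lemma}

\begin{proof}
Let $k_r$ be the lowest level at which any player plays phase $r$, and put $w_r=\E[\Ind_{\mathcal E}4^{-k_r}]$. On $\mathcal E$ we have $L_t\leq m4^{-k_r}$, by Lemmas~\ref{lem:adjacent}(c) and~\ref{lem:seating}(b). So it suffices to show that $w_r\leq16K2^{s-r}$, which is clear for $r=s$.

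Suppose that this holds for $r$ and that phase $r+1$ is in the same epoch. On $\mathcal E$ we have $k_{r+1}\geq k_r$, and by Lemma~\ref{lem:adjacent}(a) the inequality is strict unless $\mu_{k_r+1}\leq4\eps_r$. Hence on $\mathcal E$,
\[
    4^{-k_{r+1}}\leq\frac14\cdot4^{-k_r}+4\sum_{k\geq1}4^{-k}\,\Ind\{\mu_k\leq4\eps_r\}.
\]
Take expectations, and apply Lemma~\ref{lem:ladder}(c) with $\eta=4\eps_r=2^{-r}/4$ and $\delta=2^{-s}$. This gives
\[
    w_{r+1}\leq\frac{w_r}{4}+4K2^{s-r}\leq16K2^{s-(r+1)}.
\]

For the second claim, Lemma~\ref{lem:correct}(c) shows that every player advances in Step 1 of phase $s$. So $k_r\geq1$. Since $\theta_1<\Delta(\bp)$ we have $B_{k_r}=\emptyset$, and Lemma~\ref{lem:seating}(b) gives $L_t=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $r_j=\lceil\log_2(1/\Delta_j)\rceil$ and run Algorithm 1 with $\cR=\{r_0,\dots,r_J\}$. (Some $r_j$ may coincide.) The claim about collisions follows from Lemma~\ref{lem:adjacent} and \eqref{eq:good}. The complement of $\mathcal E$ contributes at most $mT\cdot\frac1T=m$ to the regret.

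Let $\Delta(\bp)>\Delta_{j+1}$. Every epoch that begins at $s\geq r_{j+1}$ has $s\geq1$ and $2^{-s}\leq\Delta(\bp)$, so it has no loss on $\mathcal E$. Every phase $r<r_{j+1}$ lies in an epoch that begins at some $s\leq r_j$. Multiplying the bound of Lemma~\ref{lem:loss} by the length of each phase, we obtain
\begin{align*}
    R_T(\cA;\bp)
    &\leq m+\sum_{r<r_{j+1}}O\big(4^r mK\log(KT)\big)\cdot16mK\,2^{r_j-r}\\
    &\leq O\big(m^2K^2\log(KT)\,2^{r_j+r_{j+1}}\big).
\end{align*}
Since $2^{r_j+r_{j+1}}\leq4/(\Delta_j\Delta_{j+1})$, this is the stated bound.

For the extension in Remark~\ref{rem:adversary}, run the game with corrupted feedback on the same $U$ and the same samples. The actions in the two games agree up to and including the first collision. On $\mathcal E$ there is none, so the two games coincide there and the same bounds hold.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
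Take $\cR=\{0\}$. Collisions and the complement of $\mathcal E$ are handled as above. A round $t$ of phase $r$ satisfies $t\leq O(4^r mK\log(KT))$, so Lemma~\ref{lem:loss} gives
\[
    \E[\Ind_{\mathcal E}L_t]\leq16mK\,2^{-r}\leq O\left(mK\sqrt{\frac{mK\log(KT)}{t}}\right).
\]
Summing over $t\leq T$ proves the corollary.
\end{proof}

\end{document}
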